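# A Short Proof of Uniform Generation for Unions and Projections of Linear Constraint Relations

Claude

*Autonomous unpublished manuscript*

Gross-Amblard and de Rougemont extended the generator of Dyer, Frieze and Kannan from convex sets to unions and projections of linear constraint relations. We give a short proof of this extension which does not assume the convex case. We show that a finite union of projections of well-bounded convex linear relations has a polynomial-time almost uniform generator and a volume estimator. The same holds for a union of arbitrary observable relations whose generators share grids with the union. This proviso is implicit in the original proof, and we show that it cannot be omitted.

The only substantial result we quote is the polynomial solvability of linear and convex quadratic programs. Rapid mixing follows from a first-order Taylor expansion.

*Key Words:* constraint databases, generator, volume, union, projection, coupling

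## 1. INTRODUCTION

A linear constraint database stores subsets of $\mathbb R^d$ as formulas, and exact computation on these sets becomes expensive as $d$ grows. Gross-Amblard and de Rougemont [8] proposed to sample them instead. They call a relation *observable* if one can, in polynomial time, draw an almost uniform point from its intersection with a fine grid and estimate its volume with small relative error. Their main result [8, Theorems 3.1–3.3] is that unions of observable relations and projections of convex relations are observable.

Their proof has three layers. The first is the theorem of Dyer, Frieze and Kannan [7] that well-bounded convex sets are observable. The second handles projection by a rejection step which estimates the volume of a fibre for each sample. The third handles union. One can remove the second layer by testing membership in the projection with linear programming and applying [7] directly. This is the shortest earlier route we know, and it leaves all the difficulty inside [7].

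We replace the first two layers by one elementary argument and prove the following.

1. A finite union of observable relations is observable, provided their generators share grids with the union (Theorem 3.1). Without a condition on grids, the statement in [8] is false.
2. A finite union of projections of well-bounded convex relations is observable, with no further condition (Theorem 3.2). Any number of variables may be eliminated, and the grid step is proportional to the inner radius.

The idea is to run a Metropolis walk for a strongly convex potential on a lattice of very small mesh $h$, and to give two copies of the walk the same random numbers. Convexity pulls them together at a rate of order $h^2$, while the crudest bounds on all other terms are of order $h^3$. The copies therefore become close, and one longer move merges them. We need no isoperimetric inequality, conductance bound, diffusion, Gaussian estimate or fibre volume.

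**Related work.** The classical proofs of the convex case combine conductance with isoperimetry [1, 7, 14]. Later ones use reflected diffusions [5] or functional inequalities [11]. The closest precedent is the proof of Bubley, Dyer and Jerrum [6], which avoids isoperimetry by coupling two continuous walks by reflection. In our proof a small quadratic term in the potential takes the place of the reflection, and the state space is finite.

Bringing two chains close and then merging them in one step is a known strategy [2, 15, 16, 17]. Our long move is a lattice version of Neal's random-grid update [16]. Smoothing the indicator of a body goes back to Applegate and Kannan [1], and the squared-distance penalty is used in [4]. The rounding procedure is Lenstra's [13], the product of ratios follows [1, 7], and lattice points are sampled through a slightly enlarged body in [9].

For the union we use the method of Karp and Luby [10], as do [3, 8], and we claim no novelty for it. What we contribute is the short analysis of the walk and the resulting complete proof. The price is a running time of very high polynomial degree. We treat linear constraints only, and do not discuss the reconstruction results of [8].

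**Organization.** Section 2 contains the definitions and a lemma on grids. Section 3 treats the union and then the projection. Section 4 derives consequences for DNF formulas, intersections and differences.

## 2. NOTATIONS AND DEFINITIONS

**Constraint databases.** Constraints are linear inequalities, strict or not, with rational coefficients written in binary. A *convex relation* is defined by a conjunction of constraints. It is *well-bounded* if we are given the positive rational radii of a ball inside it and of a ball containing it. Our inputs are quantifier-free formulas, coordinate projections of bounded convex relations, and finite unions of these. We write $\mu(S)$ for the volume of $S$ and $|x|$ for the Euclidean norm.

We use the following standard facts.

* Given a bounded polyhedron defined by non-strict rational inequalities, one can in polynomial time decide whether it is empty, find a vertex maximizing a rational linear function [18], and compute the exact minimum of a rational convex quadratic function [12].
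* Membership in our relations is therefore decidable in polynomial time. For a projection, fix the free variables, add a common slack $\tau\in[0,1]$ to the strict inequalities, and test whether $\tau$ can be positive.
* By Cramer's rule, vertices have polynomial length. Hence, for some $q$ polynomial in the description size, a bounded relation lies within distance $2^q$ of the origin, and a positive finite volume lies between $2^{-q}$ and $2^q$.

**Generators and estimators.** Say that $a$ approximates $b$ *with ratio* $1+\varepsilon$ if $b/(1+\varepsilon)\le a\le(1+\varepsilon)b$. Let $\mathcal G_p=p\mathbb Z^d$, where the *step* $p>0$ is rational. The parameters $\gamma,\varepsilon,\delta,\eta$ lie in $(0,1)$.

DEFINITION 2.1 ([8]). Let $0<\mu(S)<\infty$ and $V=\mathcal G_p\cap S$.

1. $\mathcal G_p$ is a *$\gamma$-grid* for $S$ if $p^d|V|$ approximates $\mu(S)$ with ratio $1+\gamma$.
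2. A *$(\gamma,\varepsilon,\delta)$-generator* works on a $\gamma$-grid. It fails with probability less than $\delta$ and otherwise returns a point of $V$. Given success, the probability of every point of $V$ approximates $1/|V|$ with ratio $1+\varepsilon$.
3. An *$(\varepsilon,\delta)$-volume estimator* approximates $\mu(S)$ with ratio $1+\varepsilon$, with probability at least $1-\delta$.

The relation is *observable* if it has both algorithms, with running times polynomial in its description size, $d$, $1/\gamma$, $1/\varepsilon$ and $\ln(1/\delta)$.

In [8] the step is also required to be polynomial in $\gamma$ and $1/d$. This presupposes a scale, since a $\gamma$-grid satisfies $p^d\le2\mu(S)$. We therefore specify the step in each result. When $p$ is an input, its length counts in the input size.

DEFINITION 2.2. The generators of $S^1,\dots,S^m$ *share grids with* $T$ if, given $\eta$, one can compute in polynomial time a grid on which they can all be run, and which is an $\eta$-grid for every $S^i$ and for $T$.

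Our algorithms use real random numbers and exponentials only to make discrete choices. Working with a number of digits polynomial in the input size and in $k$ changes the law of each choice by at most $2^{-k}$ in total variation. We include this error in the errors $2^{-k}$ below.

**Geometry.** Let $Q=[-p/2,p/2]^d$. The *cell* of $v\in\mathcal G_p$ is $v+[-p/2,p/2)^d$. Let $S[p]$ be the union of the cells of the points of $\mathcal G_p\cap S$, so that $\mu(S[p])=p^d|\mathcal G_p\cap S|$. If $\mu(S\triangle S[p])\le\frac\gamma2\mu(S)$, then $\mathcal G_p$ is a $\gamma$-grid for $S$.

LEMMA 2.1. *Let $T$ be the union of bounded convex sets $T^1,\dots,T^m$, each containing a ball of radius $r$. If $p\le\gamma r/(6md^{3/2})$, then $\mathcal G_p$ is a $\gamma$-grid for $T$, and $\mu(T^i+Q)\le2\mu(T)$ for all $i$.*

*Proof.* Put $\tau=\gamma/(6md)$, and let $\lambda T^i$ denote the dilate of $T^i$ about the centre of its ball. Points of $Q$ have norm less than $\tau r$, so convexity gives $\lambda T^i+Q\subseteq(\lambda+\tau)T^i$. Taking $\lambda=1$ proves the second claim. Taking $\lambda=1$ and $\lambda=1-\tau$ shows that $T^i[p]$, like $T^i$, lies between $(1-\tau)T^i$ and $(1+\tau)T^i$. Thus
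$$\mu(T^i\triangle T^i[p])\le\big((1+\tau)^d-(1-\tau)^d\big)\mu(T^i)\le3d\tau\,\mu(T)=\frac{\gamma}{2m}\mu(T).$$
These $m$ sets cover $T\triangle T[p]$. ■

## 3. UNIFORM GENERATION AND VOLUME APPROXIMATION

Fix a rational accuracy $\theta\in(0,\frac1{10})$. We write $a\approx b$ if $|\ln(a/b)|=O(\theta)$, with an absolute implied constant. Polynomial time includes polynomial dependence on $1/\theta$. Generators and estimators will both be built from the following object.

DEFINITION 3.1. A *trial of weight $W>0$* for $S$ on $\mathcal G_p$ consists of two polynomial-time procedures. The first either fails or returns a point of $\mathcal G_p\cap S$, each such point having probability $\approx p^d/W$. The second, given $\delta$, returns a number $\hat W>0$ such that $\hat W\approx W$ with probability at least $1-\delta$, in time polynomial also in $\ln(1/\delta)$.

### 3.1. Union

THEOREM 3.1. *Let $S^1,\dots,S^m$ be observable relations whose generators share grids with $T=\bigcup_iS^i$. Then $T$ is observable on these grids, with a number of calls to the given algorithms that is also polynomial in $m$.*

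Following Karp and Luby, we credit each point to the first relation containing it. Suppose each $S^i$ has a trial of weight $W_i$. Compute the estimates $\hat W_i$ once, and let $\hat W$ be their sum.

ALGORITHM 1 (ONE ATTEMPT).

1. Choose $i$ with probability $\hat W_i/\hat W$ and run the trial of $S^i$.
2. If it returns a point lying in no $S^j$ with $j<i$, return that point. Otherwise fail.

LEMMA 3.1. *Let $\mathcal G_p$ be a $\gamma$-grid for $T=\bigcup_iS^i$, and let $V=\mathcal G_p\cap T$. Suppose the $S^i$ have trials on $\mathcal G_p$ with $\sum_iW_i\le\kappa\mu(T)$, for a given $\kappa\geq1$. Then $T$ has a $(\gamma,O(\theta),\delta)$-generator on $\mathcal G_p$, and a number $\approx p^d|V|$ can be computed with probability at least $1-\delta$. The running times are polynomial, also in $m$ and $\kappa$.*

*Proof.* Suppose first that $\hat W_i\approx W_i$ for all $i$. A point $v\in V$ can be returned through exactly one index $i$, so an attempt returns it with probability
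$$\approx\frac{\hat W_i}{\hat W}\cdot\frac{p^d}{W_i}\approx\frac{p^d}{\hat W}.$$
An attempt thus succeeds with probability $\approx p^d|V|/\hat W=\Omega(1/\kappa)$.

The generator returns the first success among $O(\kappa\ln(4/\delta))$ attempts. It fails with probability at most $\delta/4$, and given success each point has probability $\approx1/|V|$. The estimate is $\hat W$ times the frequency of success in $O(\kappa^2\theta^{-2}\ln(4/\delta))$ attempts. By Hoeffding's inequality it is $\approx p^d|V|$, except with probability $\delta/4$.

Finally, make the probability that some $\hat W_i$ is wrong at most $\min(\delta/4,\theta/|V|)$. This takes polynomial time because $|V|\le2^{q+1}p^{-d}$. This event then changes each output probability by a factor $1+O(\theta)$ only. ■

*Proof of Theorem 3.1.* Let $\theta$ be a small constant multiple of $\min(\gamma,\varepsilon)$, where $\gamma=\varepsilon$ if only the volume is wanted. Take a shared $\theta$-grid. Run with accuracy and failure probability $\theta$, the generator of $S^i$ returns each of its grid points with probability $\approx1/|\mathcal G_p\cap S^i|\approx p^d/\mu(S^i)$. Together with the volume estimator, it is a trial of weight $\mu(S^i)$. Apply Lemma 3.1 with $\kappa=m$, and note that $p^d|V|\approx\mu(T)$. ■

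*Remark.* The proof in [8] begins by moving all the generators to a common grid, which it uses as a $\gamma$-grid for $T$. With steps polynomial in $\gamma$ and $1/d$, this has to be a hypothesis. For $d\ge6$, let
$$E=\{te_1: t=0\text{ or }1<|t|<\tfrac32\},\qquad B=(0,2^{-d})\times(0,2^d)\times(0,1)^{d-2}.$$
Both $E\cup B$ and $E\cup(-B)$ have volume $1$ and meet $\mathcal G_1$ in the origin alone, so both are observable. Their union has volume $2$, and for $p\ge2^{-d}$ its set $V$ of grid points lies in $E$.

* If $p<\frac34$, then $p^d|V|\le4p^{d-1}<1$.
* If $\frac34\le p\le1$, then $|V|=1$ and $p^d|V|\le1$.
* If $p>1$, then $|V|=3$ or $p\ge\frac32$, so $p^d|V|>3$.

Hence the union has no $\frac12$-grid of step at least $2^{-d}$.

### 3.2. Projection

THEOREM 3.2. *Let $T\subseteq\mathbb R^d$ be a union of $m$ projections of well-bounded convex relations, each with inner radius at least $r$. Then $T$ is observable. Its generator can be run with any rational step $p\le\gamma r/(6md^{3/2})$.*

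It suffices to construct a trial for one projection. We first sample from a smooth weight on a cube, and then choose a weight which is almost constant on the projection.

#### 3.2.1. A walk in the cube

Let $C=[0,1]^d$ and let $L\ge d$ be an integer. A differentiable function $F:\mathbb R^d\to\mathbb R$ is *$L$-regular* if $0\le F\le L$ and $|\nabla F|\le L$ on $C$, and if for all $x,y\in\mathbb R^d$
$$\frac{|y-x|^2}{L}\le F(y)-F(x)-\nabla F(x)\cdot(y-x)\le L|y-x|^2.\tag{1}$$
Cut $C$ into $N^d$ *small cubes* of side $h=1/N$, and let $\Lambda$ be the set of their centres. Define
$$Z_F=h^d\sum_{x\in\Lambda}e^{-F(x)},\qquad\pi_F(x)=h^de^{-F(x)}/Z_F\quad(x\in\Lambda).$$
In the next two lemmas an evaluation of $F$ counts as one operation.

LEMMA 3.2. *If $F$ is $L$-regular and $N$ is a multiple of $(4L)^{10}$, then $\pi_F$ can be sampled within total variation distance $2^{-k}$ in time polynomial in $N$ and $k$.*

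We use the Metropolis rule. When $z$ is proposed at $x$, draw $U$ uniformly in $[0,1]$, and move to $z$ if $z\in\Lambda$ and $U\le e^{F(x)-F(z)}$. Otherwise stay at $x$. Let $s=1/(4L^2)$, which is a multiple of $h$.

ALGORITHM 2 (ONE ROUND).

1. *Short moves.* Repeat $N^3$ times: choose $u$ uniformly among the $2d$ vectors $\pm he_i$, and propose $x+u$, where $x$ is the current point.
2. *Long move.* Choose $\sigma$ uniformly in $\{0,h,\dots,s-h\}$. The hyperplanes on which some coordinate belongs to $\sigma+s\mathbb Z$ cut $\Lambda$ into blocks. Propose a uniform point of the current block.

*Proof.* The proposals are symmetric, so every move satisfies detailed balance and preserves $\pi_F$. Run two copies of the walk with the same $u$, $\sigma$ and $U$, and with the same long proposal when they are in the same block. Once equal, they stay equal. We show that, from any two starting points, they are equal after one round with probability at least $\frac12$. Starting one copy from $\pi_F$ then shows that $k$ rounds suffice.

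*Short moves bring the copies close.* Let $t=F(x+u)-F(x)$, $t^+=\max(t,0)$ and $a(x,u)=e^{-t^+}$. By regularity, $|t-\nabla F(x)\cdot u|\le Lh^2$ and $|t|\le2Lh$. Therefore
$$1-2Lh\le a(x,u)\le1,\qquad\big|a(x,u)-1+(\nabla F(x)\cdot u)^+\big|\le3L^2h^2.\tag{2}$$
Let $\xi_x=u$ if $U\le a(x,u)$, and $\xi_x=0$ otherwise. The $i$th coordinate of $\mathbb E\,\xi_x$ is $\frac h{2d}\big(a(x,he_i)-a(x,-he_i)\big)$. Since $b^+-(-b)^+=b$, it follows from (2) that for all $x,y\in\Lambda$
$$\Big|\mathbb E\,\xi_x+\frac{h^2}{2d}\nabla F(x)\Big|\le3L^2h^3,\qquad\mathbb E|\xi_x-\xi_y|^2\le2Lh^3.$$
The next state $x'$ is obtained by truncating the coordinates of $x+\xi_x$ to $[h/2,1-h/2]$, and truncation does not increase distances. Adding (1) to the same inequality with $x$ and $y$ exchanged gives $(x-y)\cdot(\nabla F(x)-\nabla F(y))\ge2|x-y|^2/L$. As $d\le L$ and $|x-y|\le L$, we get
$$\begin{aligned}\mathbb E|x'-y'|^2&\le|x-y|^2+2(x-y)\cdot\mathbb E(\xi_x-\xi_y)+\mathbb E|\xi_x-\xi_y|^2\\&\le\Big(1-\frac{2h^2}{L^2}\Big)|x-y|^2+14L^3h^3.\end{aligned}\tag{3}$$
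The positions $X,Y$ after $N^3$ short moves thus satisfy
$$\mathbb E|X-Y|^2\le d\,e^{-2N/L^2}+7L^5h\le8L^5h.$$

*The long move merges them.* Each multiple of $h$ belongs to $\sigma+s\mathbb Z$ with probability $h/s$. So $X$ and $Y$ lie in different blocks with probability at most
$$\frac1s\sum_i\mathbb E|X_i-Y_i|\le4L^2\sqrt{8dL^5h}\le12L^5\sqrt h<\frac14.$$
On a block, $F$ varies by at most $Ls\sqrt d\le\frac14$. Two copies in the same block therefore both accept their common proposal with probability at least $e^{-1/4}>\frac34$. Finally, $(\frac34)^2>\frac12$. ■

LEMMA 3.3. *If $F$ is $L$-regular and $N=(4L^2)^{10}$, then a number $\approx Z_F$ can be computed with probability at least $1-\delta$, in time polynomial in $L$, $1/\theta$ and $\ln(1/\delta)$.*

*Proof.* Let $F_j=jF/L$. Since $Z_{F_0}=1$,
$$Z_F=\prod_{j=0}^{L-1}\frac{Z_{F_{j+1}}}{Z_{F_j}}=\prod_{j=0}^{L-1}\mathbb E_{\pi_{F_j}}\big[e^{-F/L}\big].$$
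The law $\pi_{F_0}$ is uniform, and the other $F_j$ are $L^2$-regular, so Lemma 3.2 applies to them. The variable $e^{-F/L}$ lies in $[1/e,1]$. By Hoeffding's inequality, $O(L^2\theta^{-2}\ln(4L/\delta))$ exact samples per factor give every factor with relative error at most $\theta/L$, except with probability $\delta/2$. Choose $k$ so that the sampling errors total at most $\delta/2$. ■

#### 3.2.2. From the cube to the projection

LEMMA 3.4. *Let $T$ be a projection of a nonempty bounded convex relation $S$. For every rational $p>0$, there is a trial for $T$ on $\mathcal G_p$ of weight at most $16\mu(T+Q)$.*

Let $K$ be the closure of the convex set $T+Q$. It contains the cell of every grid point of $T$. It is a linear image of the polytope $\bar S\times Q$, where $\bar S$ is obtained by making all the inequalities of $S$ non-strict. We can therefore optimize over $K$ without eliminating any quantifier.

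The proof will construct an invertible rational affine map $A$ such that $K'=A(K)$ lies in $C$ and contains a ball of radius $1/(8d)$. Given $A$, put
$$\beta=8d^2,\qquad F(y)=\beta^2\operatorname{dist}(y,K')^2+\frac{\theta}{2d}|y|^2,\qquad L=\Big\lceil\frac{130d^5}\theta\Big\rceil,\qquad N=(4L^2)^{10}.$$
Each evaluation of $F$ is a convex quadratic program over $\bar S\times Q$.

ALGORITHM 3 (TRIAL FOR A PROJECTION).

1. Draw $\bar y\in\Lambda$ from $\pi_F$, then draw $y$ uniformly in the small cube centred at $\bar y$.
2. Let $v\in\mathcal G_p$ be the point whose cell contains $A^{-1}(y)$. Return $v$ if $v\in T$. Otherwise fail.

*Proof. The map $A$.* Take $w_0$ in the projection of $\bar S$, and let $w_j=w_0+\frac p2e_j\in K$ for $1\le j\le d$. Define coordinates $\lambda(x)$ by $x=w_0+\sum_j\lambda_j(x)(w_j-w_0)$. While some $x\in K$ has $|\lambda_j(x)|>2$ for some $j$, replace $w_j$ by $x$. Linear programming finds such an $x$ among the images of the vertices of $\bar S\times Q$, so all lengths remain polynomial.

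Each replacement more than doubles $|\det(w_1-w_0,\dots,w_d-w_0)|$. This quantity starts at $(p/2)^d$ and never exceeds $(\operatorname{diam}K)^d$, so there are polynomially many replacements. At the end, $\lambda(K)$ lies in $[-2,2]^d$ and contains $0,e_1,\dots,e_d$, hence also $[0,1/d]^d$. Take $A(x)=\frac14\big(\lambda(x)+(2,\dots,2)\big)$.

*Regularity of $F$.* Let $f=\operatorname{dist}(\cdot,K')^2$, let $x^*$ be the point of $K'$ nearest to $x$, and put $g=x-x^*$. Convexity of $K'$ gives $g\cdot(y^*-x^*)\le0$, so
$$2g\cdot(y-x^*)-|g|^2\le2g\cdot(y-y^*)-|g|^2\le f(y)\le|y-x^*|^2.$$
Substituting $y-x^*=g+(y-x)$ yields $0\le f(y)-f(x)-2g\cdot(y-x)\le|y-x|^2$. In particular $\nabla f(x)=2g$, and $|g|\le\sqrt d$ on $C$. Hence $F$ is $L$-regular, the lower bound in (1) coming from its quadratic term.

*The weight.* Let $J$ be the absolute value of the determinant of $A$, and set $W=Z_F/J$. Lemma 3.3 estimates $W$. To bound it, note that the points within distance $t/\beta$ of $K'$ lie in the dilate of $K'$ by $1+t/d$ about the centre of its ball. They occupy a volume of at most $e^t\mu(K')$. Moreover, every point of a small cube is within $h\sqrt d/2\le\theta/(2\beta)$ of its centre. The small cubes whose centres satisfy $j\le\beta\operatorname{dist}(\bar y,K')<j+1$ thus lie within distance $(j+2)/\beta$ of $K'$. Consequently
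$$Z_F\le\sum_{j\ge0}e^{-j^2}e^{j+2}\mu(K')\le16\mu(K')=16J\mu(T+Q).$$

*The output probabilities.* With exact sampling, $y$ has density $e^{-F(\bar y)}/Z_F$. For $y\in K'$ we have $0\le F(\bar y)\le\theta^2/4+\theta/2\le\theta$. The map $A$ sends the cell of any $v\in\mathcal G_p\cap T$ to a subset of $K'$ of volume $Jp^d$. So $v$ is returned with probability between $e^{-\theta}p^d/W$ and $p^d/W$. Now use Lemma 3.2 with $2^{-k}\le\theta p^d/W$. A polynomial $k$ suffices by the bound on $W$, and each probability remains $\approx p^d/W$. ■

*Proof of Theorem 3.2.* Each projection $T^i$ is bounded and convex, and contains a ball of radius $r$. By Lemma 2.1, $\mathcal G_p$ is a $\gamma$-grid for $T$, and the trials of Lemma 3.4 have weights at most $32\mu(T)$. Lemma 3.1, with $\kappa=32m$ and $\theta$ a small constant multiple of $\varepsilon$, gives the generator. With $\gamma=\theta$ and $p=\theta r/(6md^2)$, it gives an estimate $\approx p^d|V|\approx\mu(T)$. ■

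## 4. APPLICATIONS

### 4.1. Relations in disjunctive normal form

Theorem 3.2 with no eliminated variable covers finite unions of well-bounded convex relations. If the step need only have polynomially many digits, the radii can be dispensed with and the pieces may be flat.

COROLLARY 4.1. *A bounded relation $T$ of positive volume given by a quantifier-free DNF formula is observable, with a step of polynomial length.*

*Proof.* Discard the empty conjunctions, write $T=\bigcup_{i=1}^mS^i$, and let $p\le1$. A point of $T\triangle T[p]$, or of some $(S^i+Q)\setminus S^i$, disagrees on a constraint with a point at distance at most $p\sqrt d$. It is therefore within $p\sqrt d$ of a constraint hyperplane. It is also within $2^q+\sqrt d$ of the origin. Such points occupy a volume of at most $p2^{q'}$, with $q'$ polynomial in the description size.

For $p=\gamma2^{-q-q'-1}$ this volume is at most $\frac\gamma2\mu(T)$. Both conclusions of Lemma 2.1 then hold, and Lemmas 3.4 and 3.1 apply as in the proof of Theorem 3.2. ■

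### 4.2. Intersection and difference

The sufficient conditions of [8] for these operations say that the result fills an inverse polynomial fraction of one operand.

COROLLARY 4.2. *Let $S$ be observable, and let $T\subseteq S$ be a relation with $\mu(S)\le d^c\mu(T)$ for a constant $c$. If the generator of $S$ shares grids with $T$, then $T$ is observable on these grids.*

*Proof.* As in the proof of Theorem 3.1, $S$ has a trial of weight $\mu(S)$ on a shared $\theta$-grid. Rejecting the points outside $T$ gives a trial for $T$ of the same weight. Apply Lemma 3.1 with $m=1$ and $\kappa=d^c$. ■

## 5. CONCLUSION

We obtained generators and volume estimators for unions of projections of well-bounded convex linear relations without quoting any sampling theorem. The mixing argument reduces to inequality (3). Existential quantifiers appear only as extra variables in linear and quadratic programs, and a single rejection step gives both the generator and the volume. The same step handles unions of arbitrary observable relations whose generators share grids with the union.
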